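# Exact Conflict Avoidance with Constant Expected Batch Size: A Sharp Cost Law for Stochastic MGDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-objective learning (MOL), the multi-gradient descent algorithm (MGDA) follows a conflict-avoidant (CA) direction that decreases every objective. Mini-batch noise destroys this property, even in expectation. Existing remedies either tolerate some conflict or use batches that grow near stationarity. We determine the sampling cost of having no conflict in expectation. Suppose that, whenever the CA direction has length about $2^{-j}$, the mean update must give every objective a fraction of order $\omega_j$ of the MGDA descent and must point within an angle of order $\kappa_j$ of the CA direction. We prove that the least possible product of expected batch size and second moment is
$$\sum_j\omega_j^2+\sup_j\omega_j^2/\kappa_j^2,$$
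up to a factor polylogarithmic in the number of objectives. No nondegeneracy is assumed, and the lower bound covers all sequential sampling rules. In particular, a memoryless method with one sample per step on average can be exactly conflict-avoidant in expectation at every iterate and converge at rate $\widetilde{\mathcal O}(T^{-1/2})$. The law extends to moments of every order in $(4/3,2]$. At order $4/3$ the CA direction itself becomes attainable, but only if the batch size adapts to the observed gradients.

## I. Introduction

Multi-objective learning trains one model against several losses, as in multi-task learning [1]. Given a training set $S$ and $M\ge2$ losses $f_{z,m}$, put $f_{S,m}=|S|^{-1}\sum_{z\in S}f_{z,m}$. The empirical problem is
$$\min_{x\in\mathbb R^p}F_S(x):=(f_{S,1}(x),\dots,f_{S,M}(x))^\top .$$

With one objective, a single sample gives an update of bounded variance whose mean is a descent direction. The theory of stochastic gradient descent rests on this fact. With several objectives, MGDA [2]–[4] supplies a common descent direction, but this direction is a nonlinear function of the gradients. Its mini-batch version, SMG [5], is biased, and the mean SMG update can increase all objectives [6].

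Huang and Chen [7] study this error through the geometry of the MGDA subproblem. They show that the direction is Lipschitz in the gradient matrix when a reduced curvature is bounded below, and that the Hölder exponent $1/2$ is sharp otherwise. Their method, MoRe, has per-iterate CA distance $\mathcal O(t^{-1/2})$ for two objectives and batches of size $\Theta(t)$. They leave $M>2$ open, and their rate proofs do not use the Lipschitz regime.

This raises two questions. Does MOL have an analogue of the stochastic gradient, with bounded cost, bounded variance and no conflict in the mean? Can the subproblem geometry be used to obtain a guarantee that is impossible with a batch size chosen in advance? We answer both for every $M$.

### A. Related work

**Stochastic MOL.** The bias has been reduced by growing batches [5], [7], [8], momentum [6], [9], and double sampling [10]–[12]. Chen [8] gives the rates for SMG and MoCo in Table I, and $\widetilde{\mathcal O}(T^{-2/3})$ with variance reduction when the individual losses are smooth. These analyses bound the conflict without removing it. Closest to our goal are the adaptive sampling methods [13], [14]. Yang [14] obtains common descent in expectation by keeping the gradient error below a multiple of the length of the direction. The batch size this requires grows like the inverse square of that length, until it reaches the whole data set.

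**Continuity of the CA direction.** The exponent $1/2$ and examples showing its sharpness appear in [15], [16], [10], [7]. One of our two hard instances adapts those examples. Regularized weights are used in [9], [11], and entropic weight updates in [17].

**Unbiased estimation.** We use randomized telescoping sums [18], [19], the antithetic differences of [20], and the classical Russian roulette reweighting. The finite-variance theorem of [20] for functions of a mean requires a Hölder continuous derivative, which the CA direction lacks. For Lipschitz functions, [21] obtains moments of order below two. Truncated sums, which keep a small bias, are used for optimization in [22], [23]. Our lower bounds are related to the sequential information inequality [24] and to the links between smoothness and sampling cost for Bernoulli factories [25].

### B. Our contributions

**A sharp cost law.** Theorem 1 gives matching upper and lower bounds for exact conflict avoidance. For example, let $R$ be the squared stationarity measure. With bounded variance and bounded expected batch size, a descent margin of order $R/\log^a(1/R)$ is attainable if and only if $a>1/2$. The main new ingredients are a screening step that confines cost and variance to the relevant scale, and an information inequality that sums over all scales.

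**A provable benefit of regularity awareness.** Theorem 2 shows that $4/3$ is the largest moment that an unbiased estimator of the CA direction can keep bounded at bounded expected cost. A rule guided by reduced curvatures attains it. No rule whose batch size is independent of the gradients does.

**Convergence without conflict.** Theorem 3 shows that all $M$ objectives satisfy a stochastic descent inequality with no bias term, at any expected batch size.

**Table I.** Conv. is the rate for the squared stationarity measure. The last column says whether the conditional mean of every update is guaranteed to be a common descent direction.

| Algorithm | Batch size | Conv. | Exact CA |
|---|---|---|---|
| SMG [8], MoRe [7] | $\Theta(t+1)$ | $\widetilde{\mathcal O}(T^{-1})$ | no |
| MoCo with exact MGDA updates [8] | $\Theta(1)$ | $\mathcal O(T^{-1/2})$ | no |
| PASMG [14] | order $1/R_S(x_t)$ | $\mathcal O(T^{-1})$ | yes |
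| **Algorithm 1, Theorem 3** | mean $\le b$, any $b\ge1$ | $\widetilde{\mathcal O}(T^{-1}+(bT)^{-1/2})$ | **yes** |

## II. Problem Setup

Throughout, $c,C>0$ are absolute constants that may change from line to line, and subscripts indicate dependence on parameters. We write $L_M=1+\log M$, and $\Delta^M$ is the probability simplex.

### A. The CA direction

For $Q=[q_1,\dots,q_M]\in\mathbb R^{p\times M}$, define
$$d_Q=-Q\lambda_Q^*,\qquad \lambda_Q^*\in\arg\min_{\lambda\in\Delta^M}\|Q\lambda\|^2,\qquad r(Q)=\|d_Q\|.$$
The vector $d_Q$ is unique, is continuous in $Q$ [7, Lemma 2], and satisfies $\langle q_m,d_Q\rangle\le-r(Q)^2$ for every $m$. The squared Pareto-stationarity measure is $R_S(x)=r(\nabla F_S(x))^2$, and $d(x)=d_{\nabla F_S(x)}$. The CA distance of an update $d_t$ is $\mathcal E_{\rm ca}(t)=\|\mathbb E[d_t-d(x_t)]\|^2$ [10].

We use the norm $\|Q\|_{\rm c}=\max_m\|q_m\|$. Since $\|Qy\|\le\|Q\|_{\rm c}\|y\|_1$, the function $r$ is $1$-Lipschitz in this norm. After dividing by a gradient bound, the sample gradient matrices lie in $\mathcal B=\{Q:\|Q\|_{\rm c}\le1\}$. We say that $Q\in\mathcal B$ has *scale* $j\ge0$ if $2^{-j-1}<r(Q)\le2^{-j}$.

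### B. Sampling rules

Let $X_1,X_2,\dots$ be i.i.d. with an unknown law $P$ on $\mathcal B$ and mean $\bar Q=[\bar q_1,\dots,\bar q_M]$. We write $\hat Q_n$ for an average of $n$ fresh samples.

**Definition 1 (Sampling rule).** A rule draws an independent random seed, reads samples up to a stopping time $N\ge0$, and returns $D\in\mathbb R^p$ as a function of the seed and the samples read. It is *oblivious* if $N$ depends only on the seed. Its cost and its moment of order $\nu$ are
$$B=\sup_P\mathbb E_PN,\qquad V_\nu=\sup_P\mathbb E_P\|D\|^\nu .$$

**Definition 2 (Exact conflict avoidance).** A *profile* consists of margins $\omega_j\ge0$, not all zero, and tolerances $\kappa_j\in(0,1]$ with $\kappa_{j+1}/\kappa_j\in[1/2,2]$, for $j\ge0$. A rule is *$(\omega,\kappa)$-CA* if the following holds for every $P$. If $r(\bar Q)=0$, then $\mathbb ED=0$. If $\bar Q$ has scale $j$, then $\mathbb ED=\gamma u$ with
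$$\gamma\ge\omega_j,\qquad \max_m\langle\bar q_m,u\rangle\le-\tfrac12r(\bar Q)^2,\qquad \|u-d_{\bar Q}\|\le\kappa_j\,r(\bar Q).\tag{1}$$

Thus $u$ is a common descent direction close to the CA direction, and $\gamma$ rescales the step size. With $\nu'=\nu/(\nu-1)$, the *cost of a profile* is
$$\mathsf C_\nu(\omega,\kappa)=\inf B\,V_\nu^{\nu'-1}.$$
The infimum is over $(\omega,\kappa)$-CA rules with $B,V_\nu<\infty$, and is $+\infty$ if there are none. The product is natural because it is unchanged by *thinning*: run the rule with probability $\pi$ and return $D/\pi$, and otherwise return $0$. For $\nu=2$ it is the expected batch size times the second moment.

## III. Exactly Conflict-Avoidant Stochastic MGDA

We begin with two continuity results, then construct the sampling rules and state their guarantees. All proofs are in Appendix B.

### A. Continuity properties

For $I\subseteq[M]$, let $Q_I$ be the submatrix with columns in $I$. Let the columns of $U_I$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^I$. Let $\mathcal S(Q)$ list the square roots of all eigenvalues of $U_I^\top Q_I^\top Q_IU_I$, over all $|I|\ge2$. For $I=[M]$, the smallest eigenvalue is the reduced curvature of [7]. Define
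$$h(Q,\eta)=\eta+\max_{s\in\mathcal S(Q)}\min\{s,\eta/s\},$$
where the minimum is $0$ at $s=0$.

**Lemma 1 (Multiscale continuity).** For all $Q,Q'\in\mathcal B$,
$$\|d_Q-d_{Q'}\|\le C_M\,h(Q,\|Q-Q'\|_{\rm c}).$$

We always have $h\le\eta+\sqrt\eta$, and $h\le(1+\mu^{-1/2})\eta$ when the reduced curvature is at least $\mu$. Up to $C_M$, the lemma therefore contains both regimes of [7]. It also shows that, at any $Q$, the Hölder rate can be attained at only a bounded number of dyadic perturbation sizes, those with $\eta\approx s^2$.

To obtain finite variance, we smooth the direction separately at each scale. Fix $s>0$ and $\kappa\in(0,1]$, and put $\Lambda=32\sqrt{L_M}/\kappa$ and $\tau=(s/\Lambda)^2$. Let $v_Q=Q\lambda$, where $\lambda\in\Delta^M$ minimizes
$$\tfrac12\|Q\lambda\|^2+\tau\Omega(\lambda),\qquad \Omega(\lambda)=\sum_m\Big(\lambda_m\log\lambda_m-\tfrac1M\log\lambda_m\Big).\tag{2}$$
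Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,5/4]$ and vanishes outside $[3/8,3/2]$. Set
$$G(Q)=-\chi(\|v_Q\|/s)\,v_Q,\qquad \psi(\eta)=\min\{\sqrt{s\eta},\ \Lambda\eta,\ \sqrt M\Lambda^3\eta^2/s\}.$$

**Lemma 2 (A smooth direction at one scale).** For all $Q,Q'$ and $m$,
$$\|v_Q+d_Q\|\le\kappa s/32,\qquad \langle q_m,v_Q\rangle\ge r(Q)^2-(\kappa s/32)^2,\tag{3}$$
$$\Big\|G\Big(\frac{Q+Q'}2\Big)-\frac{G(Q)+G(Q')}2\Big\|\le C\,\psi(\|Q-Q'\|_{\rm c}).\tag{4}$$

The entropy in (2) keeps the first derivative logarithmic in $M$. The barrier controls the second derivative even when some gradients are much longer than $s$. We write $G_j,\psi_j,\Lambda_j$ for the choice $s=2^{-j}$, $\kappa=\kappa_j$.

### B. Two sampling rules

For a profile and $\nu\in(4/3,2]$, define
$$\beta_j=\omega_j^{\nu'}2^{-j(\nu'-2)},\qquad \Gamma=\sum_j\beta_j+\sup_j\beta_j\kappa_j^{\nu'-4}.\tag{5}$$
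When $\Gamma<\infty$, Algorithm 1 guesses a scale, screens the guess, and then estimates $G_j(\bar Q)$ without bias. Screening usually rejects a wrong guess cheaply, and the weight $W$ prevents it from introducing bias.

> **Algorithm 1: Screened CA rule**
>
> 1. Draw $j\ge0$ with probability $\pi_j=4^{-j}\beta_j/\Gamma$. With the remaining probability, return $0$.
> 2. Set $s=2^{-j}$, $n_j=\lceil10^5L_M/s^2\rceil$, $K_j=2^{\lceil\log_2(\Gamma/\beta_j)\rceil}$ and $W=1$.
> 3. For $i=1,\dots,\log_2K_j$, draw $\hat Q_{in_j}$. If $r(\hat Q_{in_j})\notin[s/16,4s]$, return $0$ with probability $3/4$, and multiply $W$ by $4$ with probability $1/4$.
> 4. Set $n=K_jn_j$ and $Y=G_j(\hat Q_n)$. For $k\ge0$, put
> $$\eta_k=s(K_j2^k)^{-1/2},\qquad A=\sum_{k\ge0}2^{k/\nu'}\psi_j(\eta_k),\qquad p_k=2^{-k/\nu}\psi_j(\eta_k)/A.$$
> 5. Draw a level $k$ with probability $p_k$, or no level with the remaining probability. If $k$ is drawn, take independent averages $Q',Q''$ of $n2^k$ samples each and add $\delta_k/p_k$ to $Y$, where
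> $$\delta_k=G_j\big(\tfrac12(Q'+Q'')\big)-\tfrac12\big(G_j(Q')+G_j(Q'')\big).$$
> 6. Return $D=\omega_jWY/\pi_j$.

Algorithm 2 targets $d_{\bar Q}$ itself. It concentrates its expected cost on the batch sizes at which the sampling error is comparable to one of the observed curvatures. Here $Q_k$ is the average of the first $2^k$ samples, and $c_M\in(0,1/2]$ is a sufficiently small constant.

> **Algorithm 2: Curvature-guided doubling**
>
> 1. Draw $\xi$ uniformly from $(0,1)$. Set $k=0$ and $D=d_{Q_0}$.
> 2. Set $p_k=\min_{i\le k}c_M2^{-3i/4}h(Q_i,2^{-i/2})$. If $\xi>p_k$, return $D$.
> 3. Double the batch, add $(d_{Q_{k+1}}-d_{Q_k})/p_k$ to $D$, increase $k$ by one, and go to step 2.

### C. Theoretical analysis

**Theorem 1 (Cost of exact conflict avoidance).** Let $M,p\ge2$ and $\nu\in(4/3,2]$. For every profile,
$$c\,\Gamma\le\mathsf C_\nu(\omega,\kappa)\le C_\nu L_M^{1+3\nu'/2}\,\Gamma .$$
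If $\Gamma<\infty$, Algorithm 1 attains the upper bound with $B\le CL_M$. In particular, an $(\omega,\kappa)$-CA rule with bounded expected batch size and bounded second moment exists if and only if
$$\sum_j\omega_j^2<\infty\qquad\text{and}\qquad\sup_j\omega_j/\kappa_j<\infty .$$

The two conditions come from different singularities.

- The sum comes from the boundary of the Pareto-stationary set. Its necessity uses only common descent, so it constrains every aggregation method, whether or not it resembles MGDA. The full MGDA margin, $\omega_j\equiv1$, is impossible, while $\omega_j=(j+1)^{-a}$ is possible exactly when $a>1/2$.
- The supremum comes from the $1/2$-Hölder singularity. An angular accuracy proportional to $\omega_j$ costs only a constant factor. Beyond that, the cost grows as $\kappa_j^{-2}$.

The proof also shows that a rule with a uniformly bounded batch size cannot be $(\omega,\kappa)$-CA for any profile.

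The exponent of $\kappa_j$ in (5) vanishes at $\nu=4/3$. The next theorem settles this endpoint for the CA direction itself.

**Theorem 2 (The critical moment).** Let $M,p\ge2$. Call a rule *unbiased* if $\mathbb E_PD=d_{\bar Q}$ for every $P$.

(a) Algorithm 2 is unbiased, with $B\le2$ and $V_{4/3}\le C_M$.

(b) Every unbiased rule with $B<\infty$ has $V_\nu=\infty$ for all $\nu>4/3$.

(c) Every oblivious unbiased rule with $B<\infty$ has $V_{4/3}=\infty$.

Moments of order below $4/3$ follow by combining standard debiasing [19] with the Hölder bound of [10]. The content of Theorem 2 is that the endpoint is attained, that it is optimal, and that it requires adaptive sampling. Used as an update, Algorithm 2 gives $\mathcal E_{\rm ca}(t)=0$ for every $t$ and $M$.

For convergence we use the following assumptions, all of which appear in [7].

**Assumption 1 (Lower bounds and smoothness).** Each $f_{S,m}$ is bounded below and has an $\ell_{f,1}$-Lipschitz gradient.

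**Assumption 2 (Bounded gradients).** $\|\nabla f_{z,m}(x)\|\le\ell_f$ for all $z,m,x$.

Take $\nu=2$ and thin Algorithm 1 so that $B\le1$ and $V_2\le V:=CL_M^4\Gamma$. At $x_t$, feed it the samples $\nabla F_\zeta(x_t)/\ell_f$, with $\zeta$ uniform on $S$. Let $d_t$ be $\ell_f$ times the average of $b$ independent outputs, and set $x_{t+1}=x_t+\alpha_td_t$. Let $\mathcal F_t$ be the history before step $t$, and let $j_t$ be the scale of $\nabla F_S(x_t)/\ell_f$, with $j_t=0$ at stationary points.

**Theorem 3 (Simultaneous descent and convergence).** Suppose that Assumptions 1 and 2 hold, $\Gamma<\infty$, $\sup_j\omega_j\le1$ and $0<\alpha_t\le1/(24\ell_{f,1})$. Then, for every $t$ and every $m$,
$$\mathbb E[f_{S,m}(x_{t+1})\mid\mathcal F_t]\le f_{S,m}(x_t)-\frac{\alpha_t}4\omega_{j_t}R_S(x_t)+\frac{\ell_{f,1}\ell_f^2V}{2b}\alpha_t^2.\tag{6}$$

(a) If $\omega_j=\kappa_j=1/(j+1)$ and $\alpha_t=\alpha=\Theta(\min\{1,\sqrt{b/T}\})$, then
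$$\frac1T\sum_{t<T}\mathbb ER_S(x_t)=\mathcal O\big((T^{-1}+(bT)^{-1/2})\log T\big).$$

(b) Let $b=1$, $\alpha_t=\alpha=\Theta(T^{-1/2})$ and $\omega_j=\kappa_j=2^{-|j-J|}$, where $J=\lceil\frac14\log_2T\rceil$. Then $\frac1T\sum_{t<T}\mathbb E\sqrt{R_S(x_t)}=\mathcal O(T^{-1/4})$. Moreover, at every iterate, $\mathbb E[d_t\mid\mathcal F_t]$ is a positive multiple of a vector $u_t$ with
$$\max_m\langle\nabla f_{S,m}(x_t),u_t\rangle\le-\tfrac12R_S(x_t),\qquad \|u_t-d(x_t)\|^2\le\ell_f^2\,T^{-1/2}.$$

The hidden constants are polylogarithmic in $M$ and do not depend on $p$ or $|S|$.

Up to a rescaling of the step, part (b) gives the per-iterate accuracy of [7] for all $M$, with one sample per step on average. By Theorem 1, some rescaling is unavoidable if the descent is exact and the variance is bounded. The $b$ outputs can be computed by separate workers, each returning a single vector.

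## IV. Conclusion

We have determined the sampling cost of exact conflict avoidance, up to polylogarithmic factors in $M$. At bounded variance, the descent margin must be square-summable over scales, and angular accuracy has a quadratic price. The CA direction itself can be estimated without bias up to the moment $4/3$, where adaptive sampling becomes necessary.

These results are theoretical. The numerical constants are large, the batch sizes are heavy-tailed, and we report no experiments. Algorithm 2 inspects all subsets of objectives, and its constants are exponential in $M$. The optimal dependence on $M$ in Theorems 1 and 2 remains open.

## Appendix A. Notation

| Notation | Description |
|---|---|
| $\bar Q$, $\hat Q_n$ | Mean gradient matrix; average of $n$ fresh samples |
| $d_Q$, $r(Q)$ | CA direction and its length |
| $N$, $D$ | Batch size and output of a rule |
| $B$, $V_\nu$ | Worst-case expected batch size and moment of order $\nu$ |
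| $\omega_j$, $\kappa_j$ | Margin and angular tolerance at scale $j$ |
| $G_j$, $\psi_j$ | Smoothed direction at scale $j$ and its modulus |
| $\nu'$, $L_M$ | $\nu/(\nu-1)$ and $1+\log M$ |

## Appendix B. Proof

### A. Proof of Lemma 1

The map $s\mapsto\min\{s,\eta/s\}$ is $1$-Lipschitz, and the spectral norm is at most $\sqrt M\|\cdot\|_{\rm c}$. By Weyl's inequality for singular values,
$$|h(Q,\eta)-h(Q',\eta)|\le\sqrt M\|Q-Q'\|_{\rm c}.\tag{7}$$

Put $E=Q'-Q$, $\eta=\|E\|_{\rm c}$, $Q(t)=Q+tE$ and $g(t)=-d_{Q(t)}$ for $t\in[0,1]$. Then $g$ is continuous and $\|g\|\le1$.

**Reduction to faces.** For nonempty $I$, let $A(t)=Q_I(t)U_I$. When $A^\top A$ is invertible, the minimizer of $\|Q_I(t)\lambda\|$ subject to $\mathbf 1^\top\lambda=1$ is
$$\lambda^I=\mathbf 1/|I|+U_Iz,\qquad z=-(A^\top A)^{-1}A^\top Q_I(t)\mathbf 1/|I|.$$
For $|I|=1$, take $\lambda^I=1$. Let $T_I$ be the set of $t$ at which $\lambda^I$ is defined, is nonnegative, and satisfies $\langle q_m(t),Q_I(t)\lambda^I\rangle\ge\|Q_I(t)\lambda^I\|^2$ for all $m$. On $T_I$ we have $g=Q_I(t)\lambda^I$.

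Each $T_I$ is defined by polynomial inequalities, so it is a finite union of points and intervals. These sets cover $[0,1]$. Indeed, an optimal weight with minimal support has affinely independent columns on that support, and it minimizes the norm over their affine hull.

By Cramer's rule, each coordinate of $\lambda^I$ is a ratio of polynomials of degree at most $2M$. It is therefore constant or takes each value at most $2M$ times. On $T_I$ its values lie in $[0,1]$, so
$$\int_{T_I}\|\dot\lambda^I\|\,dt\le2M^2.\tag{8}$$

**The derivative on a face.** In the interior of $T_I$ we have $\dot g=E_I\lambda^I+A\dot z$. Differentiating $A^\top g=0$ gives
$$A^\top A\dot z=-A^\top E_I\lambda^I-(E_IU_I)^\top g .$$
Let $y$ be the component of $A\dot z$ along a left singular vector of $A$ with singular value $s>0$. The last identity gives $|y|\le\eta+\sqrt M\eta/s$. We also have $|y|\le s\|\dot z\|=s\|\dot\lambda^I\|$. Hence
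$$|y|\le\eta+\min\{s,\eta/s\}\big(\sqrt M+\|\dot\lambda^I\|\big).$$
Summing at most $M-1$ components yields
$$\|\dot g\|\le M\big(\sqrt M+\|\dot\lambda^I\|\big)h(Q(t),\eta).$$
By (7) and $h\ge\eta$, we have $h(Q(t),\eta)\le(1+\sqrt M)h(Q,\eta)$. Integrating with (8) and summing over $I$ proves the lemma with $C_M=\mathcal O(2^MM^{7/2})$. ∎

### B. Proof of Lemma 2

The regularizer has a positive definite Hessian and tends to infinity at the boundary of the simplex. The minimizer in (2) is therefore unique and interior, and it is smooth in $Q$ by the implicit function theorem. With $v=v_Q$, it satisfies
$$Q^\top v+\tau\nabla\Omega(\lambda)\in\mathbb R\mathbf 1.\tag{9}$$

**Accuracy.** We have $\partial_m\Omega=\log\lambda_m+1-1/(M\lambda_m)\le1$ and $\langle\lambda,\nabla\Omega\rangle=\sum_m\lambda_m\log\lambda_m\ge-\log M$. Thus (9) gives
$$\langle q_m,v\rangle=\|v\|^2+\tau\big(\langle\lambda,\nabla\Omega\rangle-\partial_m\Omega\big)\ge\|v\|^2-\tau L_M .$$
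Let $g=-d_Q$. Averaging this inequality with the weights $\lambda_Q^*$ gives $\langle v,v-g\rangle\le\tau L_M$. Optimality of $g$ gives $\langle g,v-g\rangle\ge0$. Hence $\|v-g\|^2\le\tau L_M$. Since $\tau L_M=(\kappa s/32)^2$ and $\|v\|\ge r(Q)$, this proves (3).

For (4), put $E=Q'-Q$ and $\eta=\|E\|_{\rm c}$. The map $v\mapsto\chi(\|v\|/s)v$ is bounded by $3s/2$ and vanishes for $\|v\|\ge3s/2$. Its first two derivatives are bounded by $C$ and $C/s$.

**Hölder bound.** Let $\lambda',v'$ correspond to $Q'$. By (9) and the monotonicity of $\nabla\Omega$,
$$0\ge\langle Q^\top v-Q'^\top v',\lambda-\lambda'\rangle=\|v-v'\|^2+\langle v,E\lambda'\rangle-\langle v',E\lambda\rangle .$$
Thus $\|v-v'\|^2\le\eta(\|v\|+\|v'\|)$. If $\eta\le s$ and one of the two norms is at most $2s$, this gives $\|v-v'\|\le3\sqrt{s\eta}$. Otherwise, either $\eta>s$ or $G(Q)=G(Q')=0$. In all cases, $\|G(Q)-G(Q')\|\le C\sqrt{s\eta}$.

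**Derivative bounds.** The Hessian $H$ of $\Omega$ is diagonal, with $H_m=1/\lambda_m+1/(M\lambda_m^2)$. Writing $\|y\|_H^2=y^\top Hy$, we have
$$\|y\|_1\le\|y\|_H,\qquad |y_m|/\lambda_m\le\sqrt M\|y\|_H,\qquad |\partial_m^3\Omega|\le2H_m/\lambda_m .$$
Differentiate along $Q+tE$ at a point where $\|v\|\le2s$, and write $Q$ for the current matrix. Put
$$A_1^2=\|\dot v\|^2+\tau\|\dot\lambda\|_H^2,\qquad A_2^2=\|\ddot v\|^2+\tau\|\ddot\lambda\|_H^2.$$
Pair the first derivative of (9) with $\dot\lambda\in\mathbf 1^\perp$ and use $Q\dot\lambda=\dot v-E\lambda$. This gives
$$A_1^2=\langle E\lambda,\dot v\rangle-\langle E\dot\lambda,v\rangle\le\eta(1+2s/\sqrt\tau)A_1,$$
so $A_1\le3\Lambda\eta$. Pair the second derivative with $\ddot\lambda$ and use $Q\ddot\lambda=\ddot v-2E\dot\lambda$. This gives
$$A_2^2=2\langle E\dot\lambda,\ddot v\rangle-2\langle E\ddot\lambda,\dot v\rangle-\tau\sum_m\partial_m^3\Omega\,\dot\lambda_m^2\ddot\lambda_m\le\frac{4\eta A_1+2\sqrt MA_1^2}{\sqrt\tau}A_2,$$
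so $A_2\le30\sqrt M\Lambda^3\eta^2/s$.

By the chain rule, $\|\dot G\|\le C\Lambda\eta$ and $\|\ddot G\|\le C\sqrt M\Lambda^3\eta^2/s$ on the whole segment. Together with the Hölder bound, these prove (4). ∎

### C. Proof of Theorem 1: upper bound

Multiplying $\omega$ and $D$ by $a>0$ multiplies both $\Gamma$ and $BV_\nu^{\nu'-1}$ by $a^{\nu'}$, and leaves the sampling in Algorithm 1 unchanged. We may therefore assume $\Gamma=1$. Scales with $\omega_j=0$ are never drawn. For the others, with $s=2^{-j}$,
$$\pi_j=(\omega_js)^{\nu'},\qquad 1/\beta_j\le K_j\le2/\beta_j,\qquad \kappa_j^{\nu'-4}\le K_j.\tag{10}$$
Also $\sum_j\pi_j\le\sum_j\beta_j\le1$. Fix $P$ and write $r=r(\bar Q)$.

**Step 1: the target is conflict-avoidant.** By (3), $G_j(Q)\ne0$ implies $s/4<r(Q)<2s$. The cutoff in $G_j$ equals $1$ when $Q$ has scale $j$. Thus $\sum_j\omega_jG_j(\bar Q)=0$ if $r=0$.

If $\bar Q$ has scale $i$, only the terms with $|j-i|\le1$ contribute. For these, $\kappa_js/32\le\kappa_ir/4$. By (3), each corresponding vector $-v_{\bar Q}$ satisfies the last two conditions in (1), and so does any convex combination of them. Hence $\sum_j\omega_jG_j(\bar Q)=\gamma u$ satisfies (1), with
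$$\omega_i\le\gamma\le3\sup_j\omega_j.\tag{11}$$

**Step 2: concentration.** Pinelis [26, Theorem 3.5] shows that a sum of $n$ independent centered Hilbert-space vectors, each of norm at most $a$, has norm at least $y$ with probability at most $2e^{-y^2/(2na^2)}$. A union bound over the columns gives
$$\Pr(\|\hat Q_n-\bar Q\|_{\rm c}\ge y)\le2Me^{-ny^2/8}.$$
Consequently, for $n\ge xn_j$ and $x\ge1$,
$$\Pr(|r(\hat Q_n)-r|\ge s/32)\le e^{-10x},\qquad \big(\mathbb E\|\hat Q_n-\bar Q\|_{\rm c}^8\big)^{1/8}\le Cs/\sqrt x.\tag{12}$$

Call $j$ *near* if $r\in[s/8,3s]$, and *far* if $r\notin[s/32,5s]$. At most eight scales are not far. In Steps 3 and 4 we condition on $j$ and write $K=K_j$.

**Step 3: screening.** Treat an early return as $W=0$. Then $W$ is distributed as a product of independent factors. A factor equals $1$ if its test passes. If the test fails, it equals $4$ or $0$ with probabilities $1/4$ and $3/4$. Hence $\mathbb EW=1$ and $W\le K^2$. The tests use at most $Kn_j$ samples.

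If $j$ is near, test $i$ fails with probability at most $e^{-10i}$. Since $W\in\{0\}\cup[1,\infty)$,
$$\mathbb EW^\nu\le\mathbb EW^2\le\prod_{i\ge1}(1+3e^{-10i})\le2.$$
If $j$ is far, the run survives each test with probability at most $1/4+e^{-10}\le1/2$. Hence $\Pr(W\ne0)\le1/K$, and the expected cost of the tests is at most $\sum_iin_j2^{1-i}=4n_j$.

**Step 4: debiasing.** Since $\sum_k2^kp_k=1$, computing $Y$ takes $3Kn_j$ samples on average. These samples are fresh, so we may regard $Y$ as independent of $W$.

We have $\psi_j(y\eta)\le(1+y^2)\psi_j(\eta)$. Therefore (4) and (12) give $\|\delta_k\|_{L^4}\le C\psi_j(\eta_k)$. If $j$ is not near, then by (12) and the support of $G_j$, each of $G_j(\hat Q_n)$ and $\delta_k$ is nonzero with probability at most $3e^{-10K}$. Put $\rho_j=1$ if $j$ is near, and $\rho_j=e^{-2K}$ otherwise. By Cauchy–Schwarz and $\nu\le2$,
$$\|G_j(\hat Q_n)\|_{L^\nu}\le C\rho_js,\qquad \|\delta_k\|_{L^\nu}\le C\rho_j\psi_j(\eta_k).$$
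The choice of $p_k$ gives $\sum_kp_k^{1-\nu}\psi_j(\eta_k)^\nu=A^\nu$. Thus $\|Y\|_{L^\nu}\le C\rho_j(s+A)$.

To bound $A$, put $y_k=\Lambda_j^2\eta_k/s$, a geometric sequence with ratio $2^{-1/2}$. Then
$$A=s\Big(\frac{\Lambda_j^{4-\nu'}}K\Big)^{1/\nu'}\sum_ky_k^{-2/\nu'}\min\{y_k^{1/2},\,y_k,\,\sqrt My_k^2\}.$$
The terms with $y_k\ge1$ sum to at most $C_\nu$, because $\nu'<4$. Each other term is at most $\min\{1,\sqrt My_k\}$, because $\nu'\ge2$, and these sum to at most $CL_M$. By (10), the prefactor is at most $32s\sqrt{L_M}$. Hence
$$\|Y\|_{L^\nu}\le C_\nu L_M^{3/2}\rho_js.\tag{13}$$

Finally, $\mathbb E\delta_k=\mathbb EG_j(\hat Q_{n2^{k+1}})-\mathbb EG_j(\hat Q_{n2^k})$. The series converges absolutely and telescopes. Since $G_j$ is bounded and continuous, $\mathbb EY=G_j(\bar Q)$.

**Step 5: summing over scales.** Given $j$, the expected cost is at most $4K_jn_j$. If $j$ is far, it is at most $7n_j$. Since $\pi_jn_j\le CL_M\beta_j$, (10) gives
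$$\mathbb EN\le CL_M\Big(\sum_{j\text{ not far}}\beta_jK_j+\sum_j\beta_j\Big)\le CL_M.$$
By (10), $\pi_j^{1-\nu}\omega_j^\nu=2^{j\nu}$. Step 3 and (13) therefore give
$$\mathbb E\|D\|^\nu=\sum_j2^{j\nu}\,\mathbb E[W^\nu\mid j]\,\mathbb E[\|Y\|^\nu\mid j]\le C_\nu L_M^{3\nu/2}\Big(16+\sum_jK_j^4e^{-2K_j}\Big).$$
The last sum is bounded, because $K_j^4e^{-2K_j}\le C/K_j\le C\beta_j$. Thus $D$ is integrable and $\mathbb ED=\sum_j\omega_jG_j(\bar Q)$. By Step 1 the rule is $(\omega,\kappa)$-CA, and $BV_\nu^{\nu'-1}\le C_\nu L_M^{1+3\nu'/2}$. ∎

### D. Proof of Theorem 1: lower bound

In both hard instances, each sample is a function of a sign $\varepsilon_i\in\{-1,1\}$ with mean $\theta$, where $|\theta|\le3/4$. Write $P_\theta$ for the law of the seed and the signs, and put $\bar D(\theta)=\mathbb E_\theta D$ and $\theta_j=\frac342^{-j}$.

Only rational $\theta$ are needed. The instances therefore arise from finite data sets, at $x=0$, with losses of the form $\sin\langle q_{z,m},x\rangle$. These losses satisfy Assumptions 1 and 2.

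**Lemma 3 (Information inequalities).** Let $\nu\in[4/3,2]$ and $B,V_\nu<\infty$. Then
$$\|\bar D(\theta)-\bar D(0)\|^{\nu'}\le CBV_\nu^{\nu'-1}\theta^2,\tag{14}$$
$$\sum_{j\ge0}\theta_j^{-2}\Big\|\frac{\bar D(\theta_j)+\bar D(-\theta_j)}2-\bar D(0)\Big\|^{\nu'}\le CBV_\nu^{\nu'-1}.\tag{15}$$

*Proof.* Let $\phi_a(x)=|x-1|^a/(x+1)^{a-1}$. For $a\ge2$ and $x>0$,
$$\phi_a(x)\le\phi_2(x)\le\min\{1+x,\ 2(x-1-\log x)\}.\tag{16}$$
The last bound follows from $\phi_2(x)\le2(\sqrt x-1)^2$ and $\log\sqrt x\le\sqrt x-1$.

Let $P'$ be $P_\theta$ or $\frac12(P_\theta+P_{-\theta})$, and let $\mathcal L_n$ be its likelihood ratio with respect to $P_0$ after $n$ signs. Since $N$ is almost surely finite under both laws, $\mathcal L_N$ is the likelihood ratio of the stopped experiment. Hölder's inequality with weight $1+\mathcal L_N$ gives
$$\|\mathbb E_{P'}D-\mathbb E_0D\|^{\nu'}=\|\mathbb E_0[D(\mathcal L_N-1)]\|^{\nu'}\le(2V_\nu)^{\nu'-1}\,\mathbb E_0\phi_{\nu'}(\mathcal L_N).\tag{17}$$

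Put $\Sigma_n=\sum_{i\le n}\varepsilon_i$ and $\vartheta=\operatorname{artanh}\theta$, so that $|\vartheta|\le\frac43|\theta|$. In both cases $\mathcal L_{n+1}/\mathcal L_n=1+w_n\varepsilon_{n+1}$. For $P_\theta$ we have $w_n=\theta$. For the mixture,
$$\mathcal L_n=(1-\theta^2)^{n/2}\cosh(\vartheta\Sigma_n),\qquad w_n=\theta\tanh(\vartheta\Sigma_n).$$
The increments of $-\log\mathcal L_n$ are bounded. Under $P_0$ they have conditional mean $-\frac12\log(1-w_n^2)\le w_n^2$. By (16) and optional stopping, every stopping time $N'\le N$ satisfies
$$\mathbb E_0\phi_2(\mathcal L_{N'})\le-2\,\mathbb E_0\log\mathcal L_{N'}\le2\,\mathbb E_0\sum_{n<N'}w_n^2.\tag{18}$$
Taking $P'=P_\theta$ and $N'=N$ proves (14).

For (15), take the mixture with $\theta>0$, and let $\sigma=\min\{n:|\Sigma_n|\ge1/\theta\}$. On the event $\{N\le\sigma\}$, apply (18) with $N'=N\wedge\sigma$. On the event $\{N>\sigma\}$, use $\phi_2(x)\le1+x$. This event is determined at time $\sigma$, and $\mathcal L_\sigma\le\cosh(7/3)$. Optional stopping for the nonnegative martingale $\mathcal L$ therefore gives
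$$\mathbb E_0[(1+\mathcal L_N)\mathbf 1_{N>\sigma}]\le\mathbb E_0[(1+\mathcal L_\sigma)\mathbf 1_{N>\sigma}]\le CP_0(N>\sigma).$$
With $\Sigma^*=\max_{n\le N}|\Sigma_n|$, the two bounds combine to give
$$\theta^{-2}\mathbb E_0\phi_2(\mathcal L_N)\le C\,\mathbb E_0\Big[\sum_{n<N}\theta^2\Sigma_n^2\mathbf 1_{\theta|\Sigma_n|<1}+\theta^{-2}\mathbf 1_{\theta^{-1}\le\Sigma^*}\Big].$$
Now sum over $\theta=\theta_j$. Both sums over $j$ are geometric, so the total is at most $C\,\mathbb E_0[N+(\Sigma^*)^2]$. Doob's inequality and Wald's identity give $\mathbb E_0(\Sigma^*)^2\le4\mathbb E_0N$. Together with (17), this proves (15). ∎

Fix an $(\omega,\kappa)$-CA rule with $B,V_\nu<\infty$.

**Case 1 (boundary of the stationary set).** Take $X=[\varepsilon e_1,e_1,\dots,e_1]$, so that $r(\bar Q)=\max\{\theta,0\}$. For $\theta<0$, two mean gradients point in opposite directions. Absence of conflict alone then forces $\langle e_1,\bar D(\theta)\rangle=0$. By (14), this also holds at $\theta=0$.

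At $\theta=\theta_j$ the scale is $j$, and descent for the first objective gives $\langle e_1,\bar D(\theta_j)\rangle\le-\omega_j\theta_j/2$. Substituting into (15) yields
$$\sum_j\beta_j\le CBV_\nu^{\nu'-1}.\tag{19}$$

If $N$ were uniformly bounded, $\langle e_1,\bar D(\theta)\rangle$ would be a polynomial vanishing for negative $\theta$, and hence identically zero. This proves the remark on bounded batches after Theorem 1.

**Case 2 (nearly equal gradients).** For $0<a\le3/4$ and $0<t\le1/4$, take
$$X=[(a-\varepsilon/8)e_1+at\,e_2,\ ae_1,\dots,ae_1]\in\mathcal B,\qquad \theta=16at^2\le3/4.\tag{20}$$
Under $P_0$ we have $d_{\bar Q}=-ae_1$. Under $P_\theta$,
$$\bar q_1=a\big((1-2t^2)e_1+te_2\big),\qquad \langle\bar q_1,\bar q_2-\bar q_1\rangle=a^2t^2(1-4t^2)\ge0,$$
so $d_{\bar Q}=-\bar q_1$. The two CA directions have lengths in $[7a/8,a]$, differ by at least $at$, and form an angle of at least $t$.

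Suppose that $\omega_j>0$ and $\kappa_j\le1/32$. Take $a=\theta_j$, and let $t$ be the power of two in $[8\kappa_j,16\kappa_j)$. Both mean matrices have scale $j$. By (1), each of $\bar D(0)$ and $\bar D(\theta)$ has norm at least $\omega_ja/2$ and makes an angle of at most $\arcsin\kappa_j\le t/4$ with its own CA direction. The angle between the two means is thus at least $t/2$, so
$$\|\bar D(\theta)-\bar D(0)\|\ge\omega_ja\sin(t/4)\ge\omega_jat/7.$$
By (14), $(\omega_jat)^{\nu'}\le CBV_\nu^{\nu'-1}a^2t^4$, which gives
$$\beta_j\kappa_j^{\nu'-4}\le CBV_\nu^{\nu'-1}.$$
For $\kappa_j>1/32$, the same bound follows from (19). Taking the supremum over $j$ and adding (19) gives $\Gamma\le CBV_\nu^{\nu'-1}$. ∎

### E. Proof of Theorem 2

**Part (a).** Put
$$\eta_k=2^{-k/2},\qquad h_k=h(\bar Q,\eta_k),\qquad a_k=h_k/\sqrt{\eta_k},\qquad Y_k=\|Q_k-\bar Q\|_{\rm c}/\eta_k.$$
Summing the variances of the columns gives $\mathbb EY_k^2\le M$. By the definition of $h$,
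$$a_k\le2^{-k/4}+\sum_{s\in\mathcal S(\bar Q),\,s>0}\min\{s2^{k/4},(s2^{k/4})^{-1}\}.$$
There are at most $M2^M$ terms, and each is a two-sided geometric sequence in $k$ bounded by $1$. Hence, uniformly in $\bar Q$,
$$\sum_k\big(a_k+a_k^{3/4}\big)\le C_M.\tag{21}$$
By (7) and $h\ge\eta$, each of $h_k$ and $h(Q_k,\eta_k)$ is at most $1+\sqrt MY_k$ times the other.

The sequence $p_k$ is nonincreasing and lies in $(0,1]$. The batch is doubled at level $k$ exactly when $\xi\le p_k$. Therefore
$$\mathbb EN=1+\sum_k2^k\mathbb Ep_k\le1+c_M(1+M)\sum_ka_k\le2$$
for small enough $c_M$.

Let $\delta_k=d_{Q_{k+1}}-d_{Q_k}$. Since $h(Q,y\eta)\le\max\{1,y\}h(Q,\eta)$, two applications of Lemma 1 at $\bar Q$ give $\|\delta_k\|\le C_Mh_k(2+Y_k+Y_{k+1})$. Thus $\mathbb E\|\delta_k\|^2\le C_Mh_k^2$. Since $h_i\ge h_k$ for $i\le k$,
$$\mathbb E\,p_k^{-1}\le\sum_{i\le k}\frac{1+\sqrt M\,\mathbb EY_i}{c_M\eta_i^{3/2}h_k}\le\frac{C_M}{\eta_k^{3/2}h_k}.$$
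Integrating over $\xi$ and applying Hölder's inequality gives
$$\mathbb E\Big\|\frac{\mathbf 1_{\xi\le p_k}}{p_k}\delta_k\Big\|^{4/3}=\mathbb E\big[\|\delta_k\|^{4/3}p_k^{-1/3}\big]\le(\mathbb E\|\delta_k\|^2)^{2/3}(\mathbb Ep_k^{-1})^{1/3}\le C_Ma_k .$$
By Minkowski's inequality and (21), the series
$$D=d_{Q_0}+\sum_k\mathbf 1_{\xi\le p_k}\,\delta_k/p_k$$
converges absolutely in $L^{4/3}$, with norm at most $C_M$. Since $\xi$ is independent of the samples, its $k$-th term has mean $\mathbb E\delta_k$. Hence $\mathbb ED=\lim_k\mathbb Ed_{Q_k}=d_{\bar Q}$.

**Part (b).** It suffices to treat $\nu\in(4/3,2]$. If $V_\nu<\infty$, apply (14) to the instance (20) with $a=1/2$. This gives $t^{\nu'}\le CBV_\nu^{\nu'-1}t^4$, which fails as $t\to0$ because $\nu'<4$.

**Part (c).** Suppose that $V_{4/3}<\infty$. Put $\Phi_n(\theta)=\mathbb E_0\phi_4(\mathcal L_n)$, where $\mathcal L_n=\prod_{i\le n}(1+\theta\varepsilon_i)$. The computation in (18) gives $\Phi_n(\theta)\le2n\theta^2$. For fixed $n$, we also have $\Phi_n(\theta)=\mathcal O(\theta^4)$ as $\theta\to0$.

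For an oblivious rule, $N$ is independent of the signs and has the same integrable law in every instance. By dominated convergence,
$$\mathbb E_0\phi_4(\mathcal L_N)=\mathbb E\Phi_N(\theta)=o(\theta^2).$$
Applying (17) with $\nu'=4$ to the instance (20) with $a=1/2$ now gives $(t/2)^4=o(t^4)$, a contradiction. ∎

### F. Proof of Theorem 3

Write $R=R_S(x_t)$. Thinning and averaging preserve the mean. By (1) and (11), $\mathbb E[d_t\mid\mathcal F_t]=\gamma u_t$, where
$$\omega_{j_t}\le\gamma\le3,\qquad \langle\nabla f_{S,m}(x_t),u_t\rangle\le-R/2,\qquad \|u_t\|^2\le4R.$$
If $R=0$, take $u_t=0$ and $\gamma=1$. By independence of the $b$ outputs,
$$\mathbb E[\|d_t\|^2\mid\mathcal F_t]\le4\gamma^2R+\ell_f^2V/b.$$
Smoothness gives
$$\mathbb E[f_{S,m}(x_{t+1})\mid\mathcal F_t]\le f_{S,m}(x_t)-\alpha_t\gamma R\big(\tfrac12-2\ell_{f,1}\alpha_t\gamma\big)+\frac{\ell_{f,1}\ell_f^2V}{2b}\alpha_t^2 .$$
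Since $2\ell_{f,1}\alpha_t\gamma\le1/4$, this proves (6). For a constant step size, put $\Delta_0=f_{S,1}(x_0)-\inf f_{S,1}$ and telescope:
$$\frac1T\sum_{t<T}\mathbb E[\omega_{j_t}R_S(x_t)]\le\frac{4\Delta_0}{\alpha T}+\frac{2\ell_{f,1}\ell_f^2V\alpha}b.\tag{22}$$
Both profiles in the theorem have $\Gamma<3$.

**Part (a).** For an integer $J\ge1$, separating the cases $j_t\ge J$ and $j_t<J$ gives
$$R_S(x_t)\le\ell_f^24^{-J}+J\omega_{j_t}R_S(x_t).$$
Take $J=\lceil\log_2T\rceil$ and apply (22).

**Part (b).** Put $\epsilon=2^{-J}\in(\frac12T^{-1/4},T^{-1/4}]$ and $r_t=\sqrt{R_S(x_t)}/\ell_f$. If $j_t\le J$, then $\omega_{j_t}r_t^2\ge\epsilon r_t/2$. Otherwise $r_t\le\epsilon$. Hence
$$r_t\le\epsilon+2\omega_{j_t}r_t^2/\epsilon,$$
and (22) gives the rate. Finally, (1) gives
$$\|u_t-d(x_t)\|\le\ell_f\,2^{-|j_t-J|}2^{-j_t}\le\ell_f\epsilon\le\ell_fT^{-1/4}.\qquad ∎$$
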